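\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\title{The Price of Answering On-line\\ in Robust Matrix Completion on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider robust matrix completion on a graph when the columns arrive one at a time and every reconstruction is final. We ask how much is lost relative to the batch optimum, and what the graph does to this loss. Let $\kappa$ be the largest $k$ for which the $k$-th smallest eigenvalue of the regularizing Laplacian is at most $1/k$. For every weighted graph, the optimal competitive ratio is $\frac1\pi\ln\kappa+O(\ln\ln\kappa)$, uniformly in the size of the matrix and in the weights of the low-rank and outlier penalties. It is therefore bounded on expanders, and asymptotic to $\frac{2}{\pi(d+2)}\ln m$ on the $d$-dimensional torus with $m$ nodes. For i.i.d.\ or randomly ordered columns we give a second algorithm. On every graph, it comes within a constant factor of any factorization whose coefficients have bounded kurtosis.
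\end{abstract}

\section{INTRODUCTION}
Many systems must fill in missing data at the moment the data are produced. A network operator estimates the loads of unmonitored links in order to route the current traffic, and a recommender acts on a predicted rating before further ratings come in. Two kinds of structure make this possible. The data matrix is close to low rank, and its rows are the nodes of a known graph along which the values vary slowly. In the batch setting both are expressed by one convex cost, which can also account for outliers.

Chouvardas, Abdullah, Claude and Draief \cite{source} brought this cost to the \emph{on-line} setting, and their experiments show that the graph helps there. They do not separate two possible reasons. The graph may only improve the batch solution that is being pursued, or it may also make that solution easier to follow on-line. We study the second possibility. Collect the reconstructions, exactly as they were issued, into a matrix, and evaluate the batch cost at that matrix. By what factor must it exceed the optimum? How does this factor depend on the graph, and on the i.i.d.\ assumption made in \cite{source}?

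\subsection{RELATED WORK}
Matrix completion on graphs is due to \cite{kalofolias}. The online schemes of \cite{mardani13,feng,mardani15,source} come with asymptotic statements about the subspace estimate, which do not bound the cost of the issued columns. Regret bounds for predicting single entries are given in \cite{hazan} and, with graph side information, in \cite{herbster}. Irrevocable outputs for fully observed vectors appear in online PCA \cite{boutsidis} and in the online $\gamma_2$ factorization of \cite{nikolov}, whose ratio is polylogarithmic in the dimension. Competitive primal--dual methods for convex objectives are developed in \cite{azar,nagarajan,eghbali}. We know of no published competitive ratio for the cost studied here.

The closest mathematical precedents are the norm of triangular truncation on $k\times k$ matrices, which is $(\frac1\pi+o(1))\ln k$ \cite{angelos}, and the weak type noncommutative Stein inequality \cite[Theorem 3.10]{randri}. They suggest a loss that is logarithmic in the dimension. We borrow the log-determinant potential from online regression \cite{azoury}, and Gaussian rounding of the spectral embedding from work on higher-order Cheeger inequalities \cite{louis,lee}. Our second algorithm uses the barrier potentials of \cite{batson,allenzhu} and the standard online-to-batch conversion, see, e.g., \cite{cesa}.

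\subsection{OUR CONTRIBUTION}
We identify two ways in which the dimension disappears from the loss. First, we determine the optimal ratio for each individual graph, including its leading constant. It is governed by a count of small Laplacian eigenvalues, which can stay bounded as the graph grows. The upper bound is achieved deterministically, and the lower bound holds for randomized algorithms. Second, for columns in random order we obtain a bound that depends on neither the graph, the dimensions, the rank nor the sampling pattern. It involves only the kurtosis of the coefficients of the batch solution. Both algorithms solve two convex programs per column and store $O(m^2)$ numbers, however long the stream is.

\emph{Notation:} $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ are the Frobenius and nuclear norms. For a matrix $Y$, $y_t$ is its $t$-th column and $Y_t$ consists of its first $t$ columns. The letters $C,c_0,c_1$ denote positive absolute constants, and $C$ may change from line to line.

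\section{IRREVOCABLE MATRIX COMPLETION ON GRAPHS}
Let $L$ be the Laplacian of a graph on $m$ nodes with weights $\omega_{ij}\ge0$, so that $a^TLa=\sum_{i<j}\omega_{ij}(a(i)-a(j))^2$. Its eigenvalues are $0=\mu_1\le\dots\le\mu_m$. Fix $\lambda_1>0$, $\lambda_2\ge0$ and $\lambda_3\in(0,\infty]$, where $\lambda_3=\infty$ means that outliers are not modelled. The column $x_t\in\Real^m$ is observed on a set $\Omega_t$, and $P_{\Omega_t}$ zeroes the other entries. Put
\[
\ell_t(a)=\min_s\Big\{\tfrac12\|P_{\Omega_t}(x_t-a-s)\|^2+\lambda_3\|s\|_1\Big\},\qquad
\phi_t(a)=\ell_t(a)+\tfrac{\lambda_2}2a^TLa .
\]
Being a sum of Huber functions, $\ell_t$ is convex and nonnegative, with a $1$-Lipschitz gradient. After the outliers are minimized out, the robust cost of \cite{source} is
\[
\mathcal C(U,R)=\frac{\lambda_1}2\big(\|U\|_F^2+\|R\|_F^2\big)+\sum_{t=1}^n\phi_t(Ur_t).
\]
Its minimum over all factorizations $A=UR$ is \cite{recht}
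\[
J(A)=\lambda_1\|A\|_*+\sum_{t=1}^n\phi_t(a_t),\qquad\text{and we write } J^*=\min_AJ(A).
\]

An online algorithm knows $L$ and the $\lambda_i$, but not $n$. At time $t$ it receives $\Omega_t$ and $P_{\Omega_t}x_t$, and it issues $a_t$ for good. No rank constraint is placed on its output. The \emph{optimal competitive ratio} $\rho$ is the infimum of the numbers $\varrho$ for which some algorithm, possibly randomized, has $\E J(A)\le\varrho J^*$ on every finite stream fixed in advance. No additive term is allowed. The graph will enter through
\begin{equation}
\kappa=\max\{k\le m:\ k\lambda_2\mu_k\le1\},\qquad \Lambda=4+\ln\kappa,\qquad H=\kappa\Lambda^2 .\label{eq:kappa}
\end{equation}
Dividing $x_t,a_t,s$ and $\lambda_3$ by $\lambda_1$, and $J$ by $\lambda_1^2$, gives the same problem with $\lambda_1=1$. We use this normalization in the algorithms and proofs.

\subsection{AN ALGORITHM FOR ARBITRARY ORDER}
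Minimizing $J$ over the newest column alone has no finite ratio. If each $x_t$ is the same small, fully observed constant vector, that rule always returns zero and pays order $n$, whereas $J^*=O(\sqrt n)$. We therefore replace the nuclear norm by smoother potentials. For $h,\alpha>0$ let
\[
\Phi_h(Y)=h\ln\det\big(I+YY^T/h^2\big),\qquad F_\alpha(Y)=\frac1\pi\int_\alpha^\infty\Phi_h(Y)\frac{dh}h .
\]
Both are sums over the singular values of $Y$. An antiderivative of $\ln(1+\sigma^2/h^2)$ in $h$ is $h\ln(1+\sigma^2/h^2)+2\sigma\arctan(h/\sigma)$. Hence a single singular value satisfies
\begin{equation}
0\le\sigma-F_\alpha(\sigma)\le\frac\alpha\pi\Big(\ln\big(1+\sigma^2/\alpha^2\big)+2\Big).\label{eq:scalar}
\end{equation}
We charge for appending a column $y$ to $Y$ through the convex functions
\[
\psi_h(y;Y)=h\sqrt{1+y^T(YY^T+h^2I)^{-1}y}-h,\qquad
\Psi_{\alpha,\beta}(y;Y)=\frac1\pi\int_\alpha^\beta\psi_h(y;Y)\frac{dh}h+\frac{\|y\|^2}{2\beta}.
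\]
A window $[\alpha,\beta]$ of scales will cost a factor $\frac1\pi\ln(\beta/\alpha)$, so the task is to keep the windows short.

This is where the graph is used. Let $\mathcal S$ be the span of the first $\kappa$ eigenvectors of $L$. We build each column from two parts. The part $y_t\in\mathcal S$ carries the large singular values. There are at most $\kappa$ of them, so a moving window of ratio about $\kappa$ suffices. The part $w_t\in\Real^m$ carries the rest. The Laplacian makes singular values much larger than $\kappa$ expensive outside $\mathcal S$, so the fixed window $[1,H]$ suffices for it. Given a scale $\theta_t>0$, put $\alpha_t=\theta_t/H$ and $\beta_t=\Lambda\theta_t$, and let $(y_t,w_t)$ solve
\begin{equation}
\min_{y\in\mathcal S,\ w\in\Real^m}\ 2\phi_t(y+w)+\Psi_{\alpha_t,\beta_t}(y;Y_{t-1})+\Psi_{1,H}(w;W_{t-1})+5\psi_1(w;W_{t-1}).\label{eq:step}
\end{equation}
With $\widetilde F=F_1+5\Phi_1$, we record the nonnegative charge
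\begin{equation}
\gamma_t=2\phi_t(y_t+w_t)+F_{\alpha_t}(Y_t)-F_{\alpha_t}(Y_{t-1})+\widetilde F(W_t)-\widetilde F(W_{t-1}).\label{eq:gamma}
\end{equation}
The matrix $W$ may have very many tiny singular values, which $\widetilde F$ undercharges. We filter them out before answering. If $\Pi'$ projects onto the eigenvectors of $L$ with $\lambda_2\mu_j\le1$, the output is
\begin{equation}
a_t=\Pi'(y_t+w_t-e_t),\qquad e_t=(I+W_tW_t^T)^{-1}w_t .\label{eq:out}
\end{equation}
Algorithm \ref{alg:one} collects these steps. It needs to retain only $Y_tY_t^T$, $W_tW_t^T$ and one scalar.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{$L$, $\lambda_2$, $\lambda_3$}
\KwOut{Final reconstructions $a_t$}
\textbf{Initialize:} $\Gamma_0=0$\;
\For{$t=1,2,\ldots$}{
Set $o_t=\min_a\{\phi_t(a)+\|a\|\}$ and $\theta_t=\Gamma_{t-1}+o_t$\;
If $\theta_t=0$, set $y_t=w_t=0$ and $\gamma_t=0$; otherwise use \eqref{eq:step} and \eqref{eq:gamma}\;
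Set $\Gamma_t=\Gamma_{t-1}+\gamma_t$ and issue $a_t$ by \eqref{eq:out}\;}
\caption{Irrevocable Robust Completion on Graphs}\label{alg:one}
\end{algorithm}

\section{RANDOM ORDER}
When the order is random, the past is representative of the future. We can then learn a basis on one stretch of the stream and freeze it on the next. For a positive semidefinite $D$, which plays the role of $UU^T$, define
\begin{equation}
V_t(D)=\min_{\xi,c\in\Real^m}\ \phi_t(D^{1/2}\xi+c)+\tfrac12\|\xi\|^2+\|c\| .\label{eq:V}
\end{equation}
The vector $c$ lets a column leave the learned basis at the price of its own norm. Take a minimizer, breaking ties by a fixed rule, and put $a=D^{1/2}\xi+c$ and $z=-\nabla\phi_t(a)$. The optimality conditions are $\xi=D^{1/2}z$, $\|z\|\le1$ and $\langle z,c\rangle=\|c\|$. Thus $a=Dz+c$. By convexity, for every $b\in\Real^m$,
\begin{equation}
\tfrac12z^TDz\le V_t(D)\le\phi_t(a)+\langle z,a\rangle\le\phi_t(b)+\langle z,b\rangle .\label{eq:Vdual}
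\end{equation}

Fix a real $p\ge2$. Epoch $i\ge0$ consists of the $N=2^i$ times $N,\dots,2N-1$. During an epoch we maintain a matrix $M\succeq0$ of rank at most $N$. Let $\zeta_1,\dots,\zeta_N$ be its $N$ largest eigenvalues, padded with zeros if $m<N$. Let $u>\|M\|$ be the unique solution of the first equation below, and define $Q(M)$ by the second:
\begin{equation}
\sum_{j=1}^N\Big(\frac{p-1}{u-\zeta_j}\Big)^p=N,\qquad Q(M)=(p-1)(uI-M)^{-1}.\label{eq:Q}
\end{equation}
The procedure is given as Algorithm \ref{alg:two}.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{$L$, $\lambda_2$, $\lambda_3$, $p$}
\KwOut{Final reconstructions $a_t$}
\textbf{Initialize:} $\bar D=0$\;
\For{$N=1,2,4,\ldots$}{
Set $M=0$, $\Gamma=0$, and draw $\tau$ uniformly from $\{N,\dots,2N-1\}$\;
\For{$t=N,\ldots,2N-1$}{
Solve \eqref{eq:V} with $\bar D$ and issue the resulting $a$ as $a_t$\;
Let $\theta_t$ be the least $2^j\ge\Gamma$, $j\in\mathbb Z$, with $\theta_t=0$ if $\Gamma=0$\;
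If $t>N$ and $\theta_t\ne\theta_{t-1}$, reset $M=0$\;
Set $Q_t=Q(M)$ and $D_t=\theta_tQ_t^p/N$\;
Solve \eqref{eq:V} with $D_t$ to obtain $z_t$, and set $q_t=z_t^TQ_tz_t$\;
Add $V_t(D_t)$ to $\Gamma$ and $z_tz_t^T/(1+q_t)$ to $M$\;}
Set $\bar D=D_\tau$\;}
\caption{Irrevocable Robust Completion in Random Order}\label{alg:two}
\end{algorithm}

\section{COMPETITIVE RATIO}
We consider two assumptions on the arrivals:
\begin{itemize}
\item \textbf{M1:} The pairs $(\Omega_t,x_t)$ form an arbitrary finite sequence.
\item \textbf{M2:} An arbitrary list of $n$ pairs is presented in uniformly random order.
\end{itemize}
M1 is the setting in which $\rho$ was defined. M2 covers i.i.d.\ pairs, as assumed in \cite{source}, by conditioning on the unordered list. Under M2, a coefficient vector $r_t$ is attached to each item of the list and is permuted with it. Neither assumption restricts the masks or the size of the data. The \emph{kurtosis} of a coefficient matrix is
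\[
\nu(R)=\frac{n\sum_t\|r_t\|^4}{\big(\sum_t\|r_t\|^2\big)^2}\in[1,n],\qquad\nu(0)=1 .
\]

\begin{thm}\label{thm:graph}
For every weighted graph and all $\lambda_1,\lambda_2,\lambda_3$,
\[
\frac1\pi\ln\kappa-\frac7\pi\ln\Lambda-C\ \le\ \rho\ \le\ \frac1\pi\ln\kappa+\frac5\pi\ln\Lambda+C .
\]
Algorithm \ref{alg:one} achieves the upper bound under M1.
\end{thm}

\begin{thm}\label{thm:random}
Under M2, for every graph and all $U,R$ of any inner dimension, Algorithm \ref{alg:two} satisfies
\[
\E J(A)\le200\Big(\sum_t\phi_t(Ur_t)+\lambda_1\sqrt p\,\nu(R)^{\frac1{2p}}\|U\|_F\|R\|_F\Big)\le200\sqrt p\,\nu(R)^{\frac1{2p}}\,\mathcal C(U,R).
\]
\end{thm}

By Theorem \ref{thm:graph}, a family of graphs has bounded ratio exactly when $\kappa$ is bounded. By Theorem \ref{thm:random} with $p=2+\ln\nu_0$, random order gives the ratio $O(\sqrt{1+\ln\nu_0})$ whenever a batch optimum has kurtosis at most $\nu_0$. We do not know whether some dependence on $\nu_0$ is necessary.

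The lower bound in Theorem \ref{thm:graph} is proved against a batch solution of rank one and kurtosis one. So Theorem \ref{thm:graph} also holds when the rank of the benchmark is fixed, as in \cite{source}, and no algorithm satisfies the conclusion of Theorem \ref{thm:random} under M1.

\subsection{THE UPPER BOUND ON A GIVEN GRAPH}
We need three lemmas. They concern the charges, the filter, and the division of a batch solution into two parts.

\begin{lem}\label{lem:price}
Let $Y$ be any matrix, $h>0$, and $z_t=\nabla\psi_h(y_t;Y_{t-1})$. Then (i) $\|[z_1,\dots,z_n]\|\le1$, and (ii)
$0\le\Phi_h(Y_t)-\Phi_h(Y_{t-1})\le\min\{\langle z_t,y_t\rangle,\ \|y_t\|^2/h\}$.
\end{lem}

\emph{Proof of Lemma \ref{lem:price}.}
Let $K_t=h^2I+Y_tY_t^T$ and $q=y_t^TK_{t-1}^{-1}y_t$, so that $z_t=hK_{t-1}^{-1}y_t/\sqrt{1+q}$.

(i) The Sherman--Morrison formula gives $z_tz_t^T=h^2(K_{t-1}^{-1}-K_t^{-1})$. Hence $\sum_tz_tz_t^T\preceq h^2K_0^{-1}=I$.

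(ii) The increment equals $h\ln(1+q)$. Use $\ln(1+q)\le q/\sqrt{1+q}$ and $q\le\|y_t\|^2/h^2$. \done

\begin{lem}\label{lem:filter}
For any $W$, the matrix $E$ with columns $e_t$ from \eqref{eq:out} satisfies
\[\|W-E\|_*+2\|E\|_F^2\le\widetilde F(W).\]
\end{lem}

\emph{Proof of Lemma \ref{lem:filter}.}
Use the notation of the last proof with $Y=W$ and $h=1$. Then $e_t=z_t/\sqrt{1+q}$, so $\|E\|\le1$. Also $w_t-e_t=W_tW_t^Te_t$. Therefore $W-E=WT$, where column $t$ of $T$ is $W_t^Te_t$ padded with zeros. Since
\[
\|e_t\|^2+\|W_t^Te_t\|^2=w_t^TK_t^{-1}w_t=\frac q{1+q}\le\ln(1+q),
\]
we have $\|E\|_F^2+\|T\|_F^2\le\Phi_1(W)$.

Let $\sigma_j$ be the singular values of $W$, and let $P$ project onto its left singular vectors with $\sigma_j>1$. Then
\[
\|P(W-E)\|_*\le\sum_{\sigma_j>1}(\sigma_j+1),\qquad
\|(I-P)WT\|_*\le\|(I-P)W\|_F\|T\|_F\le\frac18\sum_{\sigma_j\le1}\sigma_j^2+2\|T\|_F^2 .
\]
For $\sigma>1$, \eqref{eq:scalar} gives $\sigma+1\le F_1(\sigma)+3\ln(1+\sigma^2)$, because $\frac1\pi+(1+\frac2\pi)/\ln2<3$. For $\sigma\le1$ we have $\sigma^2/8\le\ln(1+\sigma^2)$. So the two sums total at most $F_1(W)+3\Phi_1(W)$. The remaining terms total $2\|T\|_F^2+2\|E\|_F^2\le2\Phi_1(W)$. \done

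\begin{lem}\label{lem:split}
Suppose $\|B\|_*+\frac{\lambda_2}2\tr(B^TLB)\le J_0$. Then $B=B'+B''$, where the columns of $B'$ lie in $\mathcal S$ and
\[
\|B'\|_F\le J_0,\qquad\|B'\|_*+\|B''\|_*\le(1+2/\Lambda)J_0,\qquad\|B''\|_F^2\le2HJ_0 .
\]
\end{lem}

\emph{Proof of Lemma \ref{lem:split}.}
Split the singular value decomposition at $H$, as $B=B_>+B_\le$. Let $\Pi$ project onto $\mathcal S$. Put $B'=\Pi B_>$, $\Delta=(I-\Pi)B_>$ and $B''=B_\le+\Delta$. The first claim is immediate.

If $\kappa=m$ then $\Delta=0$. Otherwise $\lambda_2\mu_{\kappa+1}>1/(\kappa+1)$, and so
\[
\|\Delta\|_F^2\le\|(I-\Pi)B\|_F^2\le(\kappa+1)\lambda_2\tr(B^TLB)\le4\kappa J_0 .
\]
The rank of $\Delta$ is at most $J_0/H$. Hence $\|\Delta\|_*\le2J_0\sqrt{\kappa/H}=2J_0/\Lambda$, which gives the second claim. The row spaces of $B_\le$ and $\Delta$ are orthogonal, so $\|B''\|_F^2\le HJ_0+4\kappa J_0\le2HJ_0$. \done

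\emph{Proof of the upper bound in Theorem \ref{thm:graph}.}
A column with $\theta_t=0$ has $\phi_t(0)=0$ and is answered by zero. Deleting it leaves $J(A)$ unchanged and does not increase $J^*$. We thus assume that all $\theta_t$ are positive. Note that $o_t\le J^*$ for every $t$, so $J^*>0$.

\emph{One step.} Define
\[
g'_t=\frac1\pi\int_{\alpha_t}^{\beta_t}\nabla\psi_h(y_t;Y_{t-1})\frac{dh}h,\qquad
g''_t=\frac1\pi\int_1^H\nabla\psi_h(w_t;W_{t-1})\frac{dh}h+5\nabla\psi_1(w_t;W_{t-1}).
\]
Let $b'\in\mathcal S$ and $b''\in\Real^m$. Optimality in \eqref{eq:step} and convexity of $\phi_t$ give
\[
2\phi_t(y_t+w_t)+\langle g'_t+y_t/\beta_t,\,y_t-b'\rangle+\langle g''_t+w_t/H,\,w_t-b''\rangle\le2\phi_t(b'+b'').
\]
Apply the first bound of Lemma \ref{lem:price}(ii) for $h\le\beta_t$, and the second for $h>\beta_t$. This yields
\[
F_{\alpha_t}(Y_t)-F_{\alpha_t}(Y_{t-1})\le\langle g'_t,y_t\rangle+\|y_t\|^2/(\pi\beta_t).
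\]
In the same way, $\widetilde F(W_t)-\widetilde F(W_{t-1})\le\langle g''_t,w_t\rangle+\|w_t\|^2/(\pi H)$. Since $\langle y,y-b\rangle\ge\frac12(\|y\|^2-\|b\|^2)$, we obtain
\begin{equation}
\gamma_t\le2\phi_t(b'+b'')+\langle g'_t,b'\rangle+\langle g''_t,b''\rangle+\frac{\|b'\|^2}{2\beta_t}+\frac{\|b''\|^2}{2H}.\label{eq:one}
\end{equation}

\emph{Many steps.} Let $\mathcal I$ be a set of times on which $\theta_-\le\theta_t\le\theta_+$. For each $h$, form the matrix with columns $\nabla\psi_h(y_t;Y_{t-1})$, $t\in\mathcal I$, and zero the columns with $h\notin[\alpha_t,\beta_t]$. By Lemma \ref{lem:price}(i) it has norm at most one, and it vanishes unless $\theta_-/H\le h\le\Lambda\theta_+$. Integrating over $h$, and arguing likewise for $W$, we get
\[
\|(g'_t)_{t\in\mathcal I}\|\le\frac1\pi\ln\frac{\kappa\Lambda^3\theta_+}{\theta_-},\qquad\|(g''_t)_{t\in\mathcal I}\|\le\frac1\pi\ln H+5 .
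\]
Suppose that some $B=(b_t)_{t\in\mathcal I}$ has $\|B\|_*+\sum_{t\in\mathcal I}\phi_t(b_t)\le J_0$, where $J_0\le\Lambda\theta_-$. Sum \eqref{eq:one} along the decomposition of Lemma \ref{lem:split}, using the duality of the operator and nuclear norms. The two quadratic terms contribute at most $J_0/2$ and $J_0$. As $\Lambda\ge4$,
\begin{equation}
\sum_{t\in\mathcal I}\gamma_t\le J_0\Big[\Big(1+\frac2\Lambda\Big)\frac1\pi\ln\frac{\kappa\Lambda^3\theta_+}{\theta_-}+11\Big].\label{eq:many}
\end{equation}

\emph{The total charge.} Taking $\mathcal I=\{t\}$, $\theta_\pm=\theta_t$ and $J_0=o_t$ shows that $\gamma_t\le C\Lambda o_t$. Hence $\Gamma_t\le C\Lambda\theta_t$. Let $t_0$ be the last time with $\theta_t\le J^*/\Lambda$, or $0$ if there is none. Then $\Gamma_{t_0}\le CJ^*$.

Apply \eqref{eq:many} to the times after $t_0$, with $J_0=J^*$, $\theta_-=J^*/\Lambda$ and $\theta_+=\Gamma_n+J^*$. For $\varrho=\Gamma_n/J^*$ this gives
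\[
\varrho\le\Big(1+\frac2\Lambda\Big)\frac1\pi\ln\big(\kappa\Lambda^4(1+\varrho)\big)+C .
\]
The factor in front of the logarithm is below $1/2$, and $\ln(1+\varrho)\le\varrho$. So $\varrho\le C\Lambda$. Substituting this back,
\begin{equation}
\Gamma_n\le\Big(\frac1\pi\ln\kappa+\frac5\pi\ln\Lambda+C\Big)J^*.\label{eq:total}
\end{equation}

\emph{The cost of the output.} A nonnegative function with $1$-Lipschitz gradient has $\|\nabla\ell_t\|^2\le2\ell_t$, and therefore $\ell_t(v+d)\le2\ell_t(v)+\|d\|^2$. Take $v=y_t+w_t$. Since $v-a_t$ is the orthogonal sum of $(I-\Pi')v$ and $\Pi'e_t$, the definition of $\Pi'$ gives
\[
\ell_t(a_t)\le2\ell_t(v)+\lambda_2v^TL(I-\Pi')v+\|e_t\|^2,\qquad
\tfrac{\lambda_2}2a_t^TLa_t\le\lambda_2v^TL\Pi'v+\|e_t\|^2 .
\]
Thus $\phi_t(a_t)\le2\phi_t(v)+2\|e_t\|^2$. By Lemma \ref{lem:filter},
\[
J(A)\le\|Y\|_*+\widetilde F(W)+2\sum_t\phi_t(y_t+w_t).
\]
Put $\alpha=(\Gamma_n+J^*)/H$. As $\alpha\ge\alpha_t$, the increment of $F_\alpha$ at time $t$ is at most that of $F_{\alpha_t}$. Inserting $\ln(1+x^2)\le2\sqrt x\le x/\Lambda+\Lambda$ in \eqref{eq:scalar} gives $(1-1/\Lambda)\sigma\le F_\alpha(\sigma)+\alpha\Lambda$. The rank of $Y$ is at most $\kappa$, so
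\[
(1-1/\Lambda)J(A)\le\Gamma_n+\kappa\alpha\Lambda=\Gamma_n+(\Gamma_n+J^*)/\Lambda .
\]
Since $\Gamma_n\le C\Lambda J^*$, we conclude that $J(A)\le\Gamma_n+CJ^*$. Now use \eqref{eq:total}. \done

\subsection{THE LOWER BOUND ON A GIVEN GRAPH}
The adversary can hide nodes but not eigenvectors. We therefore first turn the $\kappa$ smooth eigenvectors into smooth vectors with disjoint supports. Sharper results of this kind are known for the normalized Laplacian \cite{lee,louis}. We include a short proof of the version we need.

\begin{lem}\label{lem:bumps}
If $\kappa$ exceeds an absolute constant, there are $k=\lfloor\kappa/\ln^7\kappa\rfloor$ unit vectors $f_1,\dots,f_k$ with disjoint supports and $\lambda_2f_i^TLf_i\le C(\ln^6\kappa)/\kappa$.
\end{lem}

\emph{Proof of Lemma \ref{lem:bumps}.}
Let $v_1,\dots,v_m\in\Real^\kappa$ be the rows of the matrix of the first $\kappa$ orthonormal eigenvectors. Then
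\[
\sum_i\|v_i\|^2=\sum_{i,j}\langle v_i,v_j\rangle^2=\kappa,\qquad\lambda_2\sum_{i<j}\omega_{ij}\|v_i-v_j\|^2\le\kappa\lambda_2\mu_\kappa\le1 .
\]
For $\xi\in\Real^\kappa$ put $\chi_l(\xi)=(|\xi_l|-\max_{l'\ne l}|\xi_{l'}|)_+$. These functions are even, positively homogeneous and $2$-Lipschitz for $\|\cdot\|_\infty$. At each point at most one of them is nonzero. Let $G$ be a $\kappa\times\kappa$ standard Gaussian matrix. The vectors $\tilde f_l$ defined by $\tilde f_l(i)=\chi_l(Gv_i)$ have disjoint supports and a common law.

\emph{Energy.} We have $\sum_l(\chi_l(\xi)-\chi_l(\xi'))^2\le8\|\xi-\xi'\|_\infty^2$. A standard Gaussian $\xi$ has $\E\|\xi\|_\infty^2\le C\ln\kappa$. Summing over edges and using the symmetry in $l$,
\begin{equation}
\E\,\lambda_2\tilde f_l^TL\tilde f_l\le C(\ln\kappa)/\kappa .\label{eq:energy}
\end{equation}

\emph{Mass.} Choose $h$ with $\Pr(|\xi_l|>h)=1/\kappa$, so that $1\le h\le\sqrt{2\ln\kappa}$. The usual Gaussian tail estimates show that $\Pr(|\xi_l|>h+1/h)$ is at least a constant times $1/\kappa$. Independently, all other coordinates are at most $h$ in modulus with probability at least $1/e$. Therefore
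\[
\E\|\tilde f_l\|^2=\kappa\,\E\chi_l(\xi)^2\ge c_0/\ln\kappa .
\]
Also $\kappa\,\E\chi_l(\xi)^4\le\E\|\xi\|_\infty^4\le C\ln^2\kappa$. The even function $\chi_l^2$ has no Hermite terms of odd degree. So its covariance at two standard Gaussian vectors with correlation $\delta$ is at most $\delta^2\,\E\chi_l(\xi)^4$. It follows that
\[
\mathrm{Var}\,\|\tilde f_l\|^2\le\sum_{i,j}\langle v_i,v_j\rangle^2\,\E\chi_l(\xi)^4\le C\ln^2\kappa .
\]

By the Paley--Zygmund inequality, $\|\tilde f_l\|^2\ge c_0/(2\ln\kappa)$ with probability at least $2c_1/\ln^4\kappa$. By \eqref{eq:energy} and Markov's inequality, $\lambda_2\tilde f_l^TL\tilde f_l\le C(\ln^5\kappa)/\kappa$ except with probability $c_1/\ln^4\kappa$. Hence, for some $G$, at least $c_1\kappa/\ln^4\kappa\ge k$ indices have both properties. Normalize $k$ of these vectors. \done

\emph{Proof of the lower bound in Theorem \ref{thm:graph}.}
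Since $\rho\ge1$, we may assume that $\kappa$ is large. Take $f_1,\dots,f_k$ from Lemma \ref{lem:bumps}, independent uniform signs $\epsilon_i$, and a positive integer $N\ge\lambda_3^{-2}$. The stream has $k$ stages of $N$ columns each. Every column equals
\[
x=N^{-1/2}\sum_i\epsilon_if_i,
\]
and in stage $j$ it is observed on the supports of $f_1,\dots,f_j$. The matrix whose columns all equal $x$ has nuclear norm $k$ and makes every $\ell_t$ vanish. Therefore
\begin{equation}
\E J^*\le k+\frac k2\sum_i\lambda_2f_i^TLf_i\le k\,(1+C/\ln\kappa).\label{eq:opt}
\end{equation}

Let $T_{ij}=1/(\pi(j-i))$ for $i\ne j$, and $T_{jj}=0$. Hilbert's inequality states that $\|T\|\le1$ \cite{hardy}. For $t$ in stage $j$ put
\[
z_t=N^{-1/2}\sum_iT_{ij}\epsilon_if_i,\qquad z_t^\circ=N^{-1/2}\sum_{i<j}T_{ij}\epsilon_if_i .
\]
The $f_i$ are orthonormal, so $\|Z\|\le1$ and $\|A\|_*\ge\sum_t\langle z_t,a_t\rangle$. Consider any algorithm with finite expected cost. Its output in stage $j$ is independent of the signs $\epsilon_i$ with $i>j$. Hence $\E\langle z_t,a_t\rangle=\E\langle z_t^\circ,a_t\rangle$.

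The vector $z_t^\circ$ is supported on $\Omega_t$ and has $\|z_t^\circ\|^2\le1/(6N)$. In particular $\|z_t^\circ\|_\infty\le\lambda_3$. For every $s$ we thus have
\[
\tfrac12\|P_{\Omega_t}(x-a_t-s)\|^2\ge\langle z_t^\circ,x-a_t-s\rangle-\tfrac12\|z_t^\circ\|^2,\qquad\lambda_3\|s\|_1\ge\langle z_t^\circ,s\rangle .
\]
Adding these gives $\ell_t(a_t)+\langle z_t^\circ,a_t\rangle\ge\langle z_t^\circ,x\rangle-1/(12N)$. Summing over $t$,
\[
\E J(A)\ge\sum_{i<j}T_{ij}-\frac k{12}=\frac1\pi\sum_{d=1}^k\frac{k-d}d-\frac k{12}\ge k\Big(\frac1\pi\ln k-1\Big).
\]
A competitive guarantee holds for each choice of signs, and hence on average over them. Dividing by \eqref{eq:opt} gives $\rho\ge\frac1\pi\ln k-C$, which implies the claim. \done

\subsection{THE BOUND IN RANDOM ORDER}
The main step holds for every order. It bounds what the matrices $D_t$ pay on columns they have not yet seen. Write $p'=p/(p-1)$.

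\begin{lem}\label{lem:learn}
Consider a complete epoch of length $N$, with all sums taken over it. Put
\[
\Xi=N^{1/p}\Big(\sum_t\|r_t\|^{2p'}\Big)^{1/p'},\qquad\Upsilon=\sum_t\phi_t(Ur_t)+\sqrt{p\,\Xi}\,\|U\|_F .
\]
Then the final total $\Gamma=\sum_tV_t(D_t)$ is at most $14\Upsilon$.
\end{lem}

\emph{Proof of Lemma \ref{lem:learn}.}
Let $k=p-1\ge1$, and consider the potential
\[
\mathcal P(M)=\min_{u>\|M\|}\Big\{u+\frac1N\sum_{j=1}^N\Big(\frac k{u-\zeta_j}\Big)^k\Big\}.
\]
The minimizer is the $u$ of \eqref{eq:Q}. We have $\mathcal P(0)=p$ and $\mathcal P(M)\ge\|M\|$.

We claim that the update $M'=M+zz^T/(1+q)$, with $Q=Q(M)$ and $q=z^TQz$, satisfies
\begin{equation}
\mathcal P(M')\le\mathcal P(M)+z^TQ^pz/N .\label{eq:pot}
\end{equation}
Assume $z\ne0$, keep $u$ fixed, and let $v=Q^{1/2}z/\sqrt q$, a unit vector. Then $uI-M'\succ0$ and
\[
Q':=k(uI-M')^{-1}=Q^{1/2}XQ^{1/2},\qquad X=\Big(I-\frac q{k(1+q)}vv^T\Big)^{-1}.
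\]
Bernoulli's inequality gives $X^k\preceq I+qvv^T$. The Lieb--Thirring inequality \cite{lieb} states that $\tr\,(Q^{1/2}XQ^{1/2})^k\le\tr(Q^kX^k)$ for positive semidefinite $Q,X$ and $k\ge1$. Hence $\tr\,Q'^k\le\tr\,Q^k+z^TQ^pz$. Both $M$ and $M'$ have rank at most $N$. So, at this $u$, the sum in $\mathcal P$ changes by exactly $\tr\,Q'^k-\tr\,Q^k$. This proves \eqref{eq:pot}.

Assume $\Gamma>0$. Call a maximal interval on which $\theta_t$ is constant a \emph{phase}, and let $\mathcal I$ be a phase with value $\theta\ge\Gamma/2$. By \eqref{eq:Vdual},
\[
\sum_{t\in\mathcal I}z_t^TQ_t^pz_t=\frac N\theta\sum_{t\in\mathcal I}z_t^TD_tz_t\le\frac{2N\Gamma}\theta\le4N .
\]
This has two consequences. By \eqref{eq:pot}, the matrix $M_{\mathcal I}=\sum_{t\in\mathcal I}z_tz_t^T/(1+q_t)$ has norm at most $p+4\le3p$. By Jensen's inequality and $\|z_t\|\le1$, we also have $\sum_{t\in\mathcal I}q_t^p\le4N$. H\"older's inequality then gives
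\[
\sum_{t\in\mathcal I}(1+q_t)\|r_t\|^2\le(1+4^{1/p})\,\Xi\le3\,\Xi .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{t\in\mathcal I}\langle z_t,Ur_t\rangle\le\big(\tr\,U^TM_{\mathcal I}U\big)^{1/2}(3\,\Xi)^{1/2}\le3\sqrt{p\,\Xi}\,\|U\|_F .
\]
By \eqref{eq:Vdual}, such a phase contributes at most $3\Upsilon$ to $\Gamma$.

A single step contributes at most $\phi_t(Ur_t)+\|Ur_t\|\le\Upsilon$. So the steps that start with a running total below $\Gamma/2$ contribute at most $\Gamma/2+\Upsilon$. All other steps have $\Gamma/2\le\theta_t<2\Gamma$, and therefore lie in at most two phases of the above kind. Thus $\Gamma\le\Gamma/2+7\Upsilon$. \done

\emph{Proof of Theorem \ref{thm:random}.}
The nuclear norm is subadditive, so we may bound the cost of each epoch separately. Let $\Gamma^{(i)},\Xi_i,\Upsilon_i$ be the quantities of Lemma \ref{lem:learn} for a complete epoch $i$, and let $N=2^i$. Epoch $0$ costs $V_1(0)\le\Upsilon_0$.

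Epoch $i+1$ has at most $2N$ columns, which are answered with $\bar D=D_\tau$. Write the answers as $a_t=\bar D\bar z_t+c_t$, as after \eqref{eq:V}. By \eqref{eq:Q}, any $N$ eigenvalues of $\bar D$ sum to at most $\theta_\tau$. The projection $P$ onto the range of $\bar D^{1/2}\bar Z$ has rank at most $2N$, so
\[
\|\bar D\bar Z\|_*\le\tfrac12\|\bar D^{1/2}P\|_F^2+\tfrac12\|\bar D^{1/2}\bar Z\|_F^2\le\theta_\tau+\tfrac12\sum_t\bar z_t^T\bar D\bar z_t .
\]
The columns $c_t$ add at most $\sum_t\|c_t\|$ to the nuclear norm. Hence the epoch costs at most $\theta_\tau+\sum_tV_t(D_\tau)$, where $\theta_\tau\le2\Gamma^{(i)}$.

For fixed $\tau$, the matrix $D_\tau$ depends only on columns that precede time $\tau$. Exchanging the columns at times $\tau$ and $t>\tau$ preserves both $D_\tau$ and the law of the stream. Thus $\E V_t(D_\tau)=\E V_\tau(D_\tau)$, and the average of this over $\tau$ is $\E\Gamma^{(i)}/N$. The expected cost of epoch $i+1$ is therefore at most $4\,\E\Gamma^{(i)}\le56\,\E\Upsilon_i$. Altogether,
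\[
\E J(A)\le57\sum_{i\text{ complete}}\E\Upsilon_i .
\]

The terms $\phi_t(Ur_t)$ are counted at most once each. For the other terms we may assume $R\ne0$. An epoch is a uniformly random subset of the list, so Jensen's inequality gives
\[
\E\,\Xi_i\le\frac{2^i}n\,n^{1/p}\Big(\sum_{t=1}^n\|r_t\|^{2p'}\Big)^{1/p'}\le\frac{2^i}n\,\nu(R)^{1/p}\|R\|_F^2 .
\]
The last step is the inequality $\sum_t\delta_t^{1+1/(p-1)}\le(\sum_t\delta_t^2)^{1/(p-1)}$ for the probability vector $\delta_t=\|r_t\|^2/\|R\|_F^2$. Finally, $\E\sqrt{\Xi_i}\le\sqrt{\E\,\Xi_i}$ and $\sum_{2^i\le n}\sqrt{2^i/n}\le2+\sqrt2$. Since $57(2+\sqrt2)<200$, the first inequality of the theorem follows. The second follows from $\|U\|_F\|R\|_F\le\frac12(\|U\|_F^2+\|R\|_F^2)$. \done

\section{EXAMPLES}
The following are consequences of the theorems; we report no simulations.

\subsection{COMMUNITY GRAPHS AND EXPANDERS}
The synthetic Netflix graph of \cite{source} is a disjoint union of $m_c$ cliques. With unit weights, its nonzero eigenvalues are clique sizes. For $\lambda_2\ge1$ this gives $\kappa=m_c$. Hence $\rho=(\frac1\pi+o(1))\ln m_c$ as $m_c$ grows, uniformly in the numbers of users and movies. With the graph term switched off we have $\kappa=m$. The graph thus replaces the number of users by the number of communities. For a connected graph and $\lambda_2>0$ we have $\kappa\le\max\{1,1/(\lambda_2\mu_2)\}$, so the ratio is bounded on expanders.

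\subsection{GRIDS AND PLANAR NETWORKS}
Fix $\lambda_2>0$ and take unit weights. On the $d$-dimensional torus with $m$ nodes and equal sides, $\mu_k$ is of order $(k/m)^{2/d}$ for $k\ge2$. So $\kappa$ is of order $m^{2/(d+2)}$, and for fixed $d$,
\[
\rho=\frac2{\pi(d+2)}\ln m+O(\ln\ln m).
\]
Planar graphs of bounded degree have $\mu_k=O(k/m)$ \cite{kelner}. On any such network $\kappa$ is at least of order $\sqrt m$, and no online method has a ratio below $(\frac1{2\pi}-o(1))\ln m$.

\subsection{GAUSSIAN COEFFICIENTS}
Take the data model $x_t=Ur_t+s_t+v_t$ of \cite{source}, with outliers $s_t$ and noise $v_t$. Suppose the tuples $(r_t,s_t,v_t,\Omega_t)$ are i.i.d.\ and $r_t$ is a centered Gaussian vector. Then $\E\|r_t\|^4\le3(\E\|r_t\|^2)^2$. Condition on the unordered list of tuples, apply Theorem \ref{thm:random} with $p=2$, and use Jensen's inequality. The result is
\[
\E J(A)\le400\,\E\,\mathcal C(U,R)
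\]
for every $n$, every graph, every $U$, and every law of the masks, noise and outliers.

\end{document}
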